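# Structure Decomposition for Learning from Dependent Data: Optimal Bounds for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization risk of uniformly stable algorithms is now understood for independent data, but much less is known when the data have a dependency graph. The existing bound for that setting requires stability $o(n^{-1/2})$ at best, and it is vacuous on some graphs of degree three. We determine the optimal bound. We split one large dependent sample into random mini-samples and pay for each in proportion to its size. For a $\beta$-stable algorithm with losses in $[0,M]$, on any dependency graph of maximum degree $D-1$, the generalization gap is
$$O\Big(D\beta\ln(2/\delta)+M\sqrt{D\ln(2/\delta)/n}\Big)$$
with probability at least $1-\delta$. Both terms are necessary. The result needs only that each observation be independent of its non-neighbours, a condition under which McDiarmid's inequality fails. It also extends to approximate independence and gives $O(1/n)$ rates for strongly convex learning.

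## 1 Introduction

Training data in language processing, vision and network analysis often form a single large structure, such as a document, an image or a social graph. Nearby observations are dependent, and distant ones are independent or nearly so. Algorithmic stability [1] is a standard way to control overfitting, so it is natural to ask what it guarantees for such data.

For independent data the answer is known. Write $L=\ln(2/\delta)$. Bousquet and Elisseeff [1] bounded the gap by $O(\beta\sqrt{nL}+M\sqrt{L/n})$. Feldman and Vondrák [3] replaced the factor $\sqrt n$ by logarithms, and Bousquet, Klochkov and Zhivotovskiy [2] reduced the stability term to $\beta L\ln n$. Recently, Nguyen-Cung and Nguyen [8, 9] obtained the optimal order $\beta L+M\sqrt{L/n}$.

For a dependency graph $G$, the best bound we know is that of Zhang, Liu, Wang and Wang [14], which is also the one recorded in the survey [13]:
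$$O\Big(D\beta+(\beta+M/n)\sqrt{\Lambda(G)\,L}\Big). \tag{1}$$
Here $\Lambda(G)\ge n$ is the forest complexity, which can be of order $n^2$ at bounded degree. Stability has also been studied under mixing conditions, for sequences [7] and for a single structured example [6]. These analyses rest on versions of McDiarmid's inequality. They leave open whether the sharp bounds of [2, 3, 8] survive graph dependence.

The obvious reductions do not work. One can colour the graph and examine one colour class at a time, as Janson [4] does for sums, but the model has been trained on all the classes. Conditioning on the other classes changes the law of the class under examination, and deleting them costs up to $\beta n$. Moreover, Paulin [10, Example 1.1] showed that McDiarmid's inequality is false under the weak form of local dependence that we assume.

Our decomposition resembles the structure regularization of Sun [12], whose terminology we adopt. He cuts a structured sample at random into mini-samples and shows that the effect of removing a piece shrinks with its size. We decompose only inside the analysis and leave the algorithm unchanged. A mini-sample is split again and again, and stability is charged only on the piece that remains at the end. The total contribution of remaining pieces of size $k$ decays geometrically in $k$.

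Two ingredients are borrowed. Averaging over independent sets is due to Janson [4], and subtracting a coarse approximation to shrink the range of a function is central to [2, 3]. The new step is to do this subtraction inside a product of nonnegative factors, which removes the need for concentration of Lipschitz functions.

This paper makes two contributions.

- **Method.** We prove a product inequality for mini-samples (Lemma 4). For independent data it gives a short proof of the logarithm-free generalization bound of [8].
- **Results.** We determine, up to an absolute constant, the worst-case generalization gap of stable algorithms on dependency graphs of a given degree (Theorems 6 and 8). We also extend the fast rates of Klochkov and Zhivotovskiy [5] to this setting, with no factor $\ln n$ (Corollary 7).

## 2 Structure Decomposition

We fix the setting and the decomposition first, and then state the bounds. All proofs are collected in Section 4.

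### 2.1 Settings

The sample is a random vector $Z=(Z_1,\dots,Z_n)$ with entries in a standard Borel space $\mathcal Z$. The law of $Z_i$ is $P_i$, and these laws need not coincide.

Let $G$ be a graph on $\{1,\dots,n\}$. Write $N[i]$ for the set consisting of $i$ and its neighbours, and put
$$N[J]=\bigcup_{j\in J}N[j],\qquad D=\max_i|N[i]|,\qquad \mathcal F_J=\sigma(Z_v: v\notin N[J]).$$
Thus $\mathcal F_J\subseteq\mathcal F_{J'}$ whenever $J'\subseteq J$.

**Definition 1 (Local dependence).** The sample is *$(G,\varphi)$-dependent* if, for every $i$, almost surely
$$\sup_A\big|\mathbb P(Z_i\in A\mid\mathcal F_{\{i\}})-P_i(A)\big|\le\varphi .$$

The case $\varphi=0$ says that each $Z_i$ is independent of the collection of its non-neighbours. This is weaker than the assumption in [13, 14], where any two disjoint non-adjacent sets of observations must be independent.

We describe a learning algorithm by a measurable function $\ell:\mathcal Z^n\times\mathcal Z\to[0,M]$, where $\ell(x,z)$ is the loss at $z$ of the model trained on $x$. No symmetry in $x$ is assumed. The generalization risk, the empirical risk and the variance of the loss are
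$$R=\frac1n\sum_{i=1}^n\int\ell(Z,z)\,P_i(dz),\qquad R_e=\frac1n\sum_{i=1}^n\ell(Z,Z_i),\qquad \sigma^2=\frac1n\sum_{i=1}^n\sigma_i^2,$$
where $\sigma_i^2=\operatorname{Var}_{z\sim P_i}\ell(Z,z)$. All three are functions of $Z$. The point-wise gap is
$$h_i=\int\ell(Z,z)\,P_i(dz)-\ell(Z,Z_i),$$
so that $R-R_e=\frac1n\sum_i h_i$.

**Definition 2 (Uniform stability).** The algorithm is *$\beta$-stable* if $|\ell(x,z)-\ell(x',z)|\le\beta$ for all $z$ and all $x,x'\in\mathcal Z^n$ that differ in one entry.

Stability under removal of one entry, as used in [1, 12, 14], implies this condition with twice the constant.

### 2.2 Decomposition into Mini-Samples

**Definition 3 (Structure decomposition).** A *mini-sample* is a set of pairwise non-adjacent vertices of $G$. A *decomposition of strength $\alpha$* is a random mini-sample $I$, independent of $Z$, with $\mathbb P(i\in I)=1/\alpha$ for every $i$.

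As in [12], the expected size of a mini-sample is $n/\alpha$. Strength $\alpha=D$ is always available: colour $G$ greedily with $D$ colours and pick a colour uniformly at random. The least possible strength is the fractional chromatic number of $G$.

### 2.3 Stability on Mini-Samples

Call a function of $x\in\mathcal Z^n$ *$J$-blind* if it does not depend on the entries in $N[J]$. For $b\ge0$ and a vector $u=(u_i)_{i\in J}$, define
$$Q_J(u)=\sum_{K\subseteq J}(2b|K|)^{|K|}\prod_{i\in J\setminus K}u_i,\qquad\text{with }0^0=1 .$$

**Lemma 4 (Products vs. mini-sample size).** Let $Z$ be $(G,\varphi)$-dependent and let $J$ be a mini-sample. For each $i\in J$, let $f_i:\mathcal Z^n\times\mathcal Z\to\mathbb R$ be a measurable function such that:

1. $f_i$ takes values in $[s_i,s_i+r_i]$, for constants $s_i,r_i\ge0$;
2. $\mu_i(x)=\int f_i(x,z)\,P_i(dz)$ is $J$-blind;
3. $|f_i(x,z)-f_i(x',z)|\le b$ whenever $x$ and $x'$ agree outside $N[j]$ for some $j\in J$.

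Then, almost surely,
$$\mathbb E\Big[\prod_{i\in J}f_i(Z,Z_i)\,\Big|\,\mathcal F_J\Big]\le Q_J\big(\mu(Z)+\varphi r\big).$$

The term $K=\emptyset$ is the bound one would have if nothing had been learned from the sample. Each other term pays for a remaining piece $K$, at a price per factor proportional to $|K|$ rather than $|J|$. Summing over these pieces gives the following estimate.

**Corollary 5 (Generalization on one mini-sample).** Let $Z$ be $(G,\varphi)$-dependent and let the algorithm be $\beta$-stable. If $J$ is a mini-sample, $0<t\le 1/(2M)$ and $36\,tD\beta|J|\le1$, then
$$\mathbb E\exp\Big(t\sum_{i\in J}\big(h_i-t\sigma_i^2-3M\varphi\big)\Big)\le2 .$$

### 2.4 Bounds on Generalization Risk

**Theorem 6 (Generalization vs. stability under dependence).** Let $Z$ be $(G,\varphi)$-dependent, let $G$ have a decomposition of strength $\alpha$, and let the algorithm be $\beta$-stable. Fix $\delta\in(0,1)$ and put $L=\ln(2/\delta)$.

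(a) For each $\tau\in(0,1/(2M)]$, with probability at least $1-\delta$,
$$R\le R_e+\tau\sigma^2+\Big(36D\beta+\frac{\alpha}{\tau n}\Big)L+3M\varphi. \tag{2}$$

(b) With probability at least $1-\delta$,
$$R\le R_e+36D\beta L+2M\sqrt{\frac{\alpha L}{n}}+3M\varphi. \tag{3}$$

Both statements also hold with $R$ and $R_e$ exchanged.

With $\alpha=D$, the graph enters only through its degree. For $\varphi=0$, the bound has the order that holds for $n/D$ independent observations and stability $D\beta$. In particular, every dependency graph of bounded degree has the same rate as independent data.

### 2.5 Faster Rates

The variance term in (2) gives rates of order $1/n$. For example, $\sigma^2\le MR$, so the choice $\tau=1/(2M)$ yields
$$R\le2R_e+\big(72D\beta+4M\alpha/n\big)L+6M\varphi .$$
It also controls the excess risk in strongly convex learning.

**Corollary 7 (Excess risk vs. degree).** Let $\mathcal W$ be a closed convex subset of a separable Hilbert space. Let $F(w,z)$ be $\kappa$-Lipschitz and $\lambda$-strongly convex in $w\in\mathcal W$, and integrable in $z$ under each $P_i$. Let $w^*$ minimize $\bar F(w)=\frac1n\sum_i\int F(w,z)P_i(dz)$, and let $\hat w$ minimize $\frac1n\sum_iF(w,Z_i)$. If $Z$ is $(G,\varphi)$-dependent, then with probability at least $1-\delta$,
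$$\bar F(\hat w)-\bar F(w^*)\le\frac{\kappa^2}{\lambda}\Big(\frac{107\,D\ln(2/\delta)}{n}+16\varphi\Big).$$

This requires no smoothness and does not depend on the dimension.

### 2.6 Optimality

**Theorem 8 (Matching lower bound).** Let $D$ divide $n$, and let $G$ be a disjoint union of cliques of size $D$. Fix $M>0$, $\beta\ge0$, $\varphi\in[0,1/2]$ and $p\ge1$. There are a $(G,\varphi)$-dependent sample with identical marginals and a $\beta$-stable algorithm with losses in $[0,M]$ such that, with probability at least $e^{-5p}$,
$$R-R_e\ge\frac1{96}\min\Big\{M,\ D\beta p+M\sqrt{Dp/n}+M\varphi\Big\}.$$

Thus (3), together with the trivial bound $M$, is optimal in all its parameters at once. For $\varphi=0$ the examples also satisfy the stronger definition of a dependency graph in [14].

Matching lower bounds for independent data are already known [9], and we claim no novelty for the constructions in that case. We include a direct argument to keep the paper self-contained.

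## 3 Examples

**Graphs of bounded degree.** Table 1 compares (1) with (3) for $\varphi=0$. The estimates of $\Lambda(G)$ for paths and grids are those of [14]. On an expander, every tree-partition has a bag that is a balanced separator, so $\Lambda(G)=\Omega(n^2)$.

| Dependency graph | Bound of [14] | Theorem 6 |
|---|---|---|
| Path | $\beta\sqrt{nL}+M\sqrt{L/n}$ | $\beta L+M\sqrt{L/n}$ |
| Square grid | $\beta n^{3/4}\sqrt L+Mn^{-1/4}\sqrt L$ | $\beta L+M\sqrt{L/n}$ |
| Cubic expander | vacuous | $\beta L+M\sqrt{L/n}$ |

*Table 1: Generalization gaps, up to constant factors.*

**Random fields.** Let the sample be indexed by $n$ sites of $\mathbb Z^d$. Suppose that conditioning on all sites at distance more than $r$ from $i$ moves the law of $Z_i$ by at most $Ce^{-r/\xi}$ in total variation. Join sites at distance at most $\lceil\xi\ln n\rceil$. Then $D=O(\ln^dn)$ and $\varphi=O(1/n)$, so the gap is
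$$O\Big(\beta L\ln^dn+M\sqrt{L\ln^d n/n}\Big).$$
The constants depend on $C$, $\xi$ and $d$. No Markov property is needed.

**One long sequence.** Suppose that sets of positions more than $r$ apart are independent. Cut the sequence into $n$ consecutive pieces of length at least $r$, without looking at the data, and train on the pieces as in [12]. The pieces have a path as their dependency graph, so $D\le3$. Under the assumptions of Corollary 7, the excess risk on pieces is $O(\kappa^2L/(\lambda n))$, although there is only one training sequence.

## 4 Proofs

We use two elementary facts.

First, let $a(x,z)$ be measurable and $\{i\}$-blind in $x$, with values in a fixed interval of length $r$. Definition 1 gives
$$\mathbb E\big[a(Z,Z_i)\mid\mathcal F_{\{i\}}\big]\le\int a(Z,z)\,P_i(dz)+\varphi r. \tag{4}$$

Second, for any vectors $u$ and $v$,
$$\sum_{J'\subseteq J}\Big(\prod_{i\in J\setminus J'}u_i\Big)Q_{J'}(v)=Q_J(u+v). \tag{5}$$
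To see this, fix $K$ and sum over all $J'$ with $K\subseteq J'\subseteq J$. The coefficient of $(2b|K|)^{|K|}$ is then $\prod_{i\in J\setminus K}(u_i+v_i)$.

### Proof of Lemma 4

We use induction on $|J|$, with $b$ fixed. The case $J=\emptyset$ reads $1\le1$. Let $k=|J|\ge1$.

*Step 1: split each factor.* Fix $z_*\in\mathcal Z$, and let $x^J$ be $x$ with every entry in $N[J]$ replaced by $z_*$. Making this replacement one neighbourhood at a time, condition 3 gives
$$|f_i(x,z)-f_i(x^J,z)|\le bk .$$
Put $\rho_i=\min\{2bk,r_i\}$. Let $a_i(x,z)$ be the point of the interval $[s_i,\,s_i+r_i-\rho_i]$ nearest to $f_i(x^J,z)-bk$, and put $g_i=f_i-a_i$. Then $a_i$ is nonnegative and $J$-blind in $x$. We claim that
$$0\le g_i\le\rho_i. \tag{6}$$

If $\rho_i=r_i$, then $a_i=s_i$, and (6) is condition 1. Otherwise write $y=f_i(x^J,z)-bk$, so that $y\le f_i(x,z)\le y+\rho_i$. There are three cases.

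- If $a_i=y$, then (6) is immediate.
- If $y<a_i=s_i$, then $a_i\le f_i\le y+\rho_i<a_i+\rho_i$.
- If $y>a_i=s_i+r_i-\rho_i$, then $a_i<f_i\le s_i+r_i=a_i+\rho_i$.

Now define
$$u_i=\int a_i(Z,z)\,P_i(dz)+\varphi(r_i-\rho_i),\qquad v_i=\int g_i(Z,z)\,P_i(dz)+\varphi\rho_i .$$
Both are nonnegative, and $u_i+v_i=\mu_i(Z)+\varphi r_i$. Both are $\mathcal F_J$-measurable, because $a_i$ and $\mu_i$ are $J$-blind.

*Step 2: split the mini-sample.* Evaluating the $i$th functions at $(Z,Z_i)$, we have
$$\prod_{i\in J}f_i=\sum_{J'\subseteq J}\ \prod_{i\in J\setminus J'}a_i\ \prod_{i\in J'}g_i. \tag{7}$$
We claim that, for every $J'\subseteq J$,
$$\mathbb E\Big[\prod_{i\in J'}g_i\,\Big|\,\mathcal F_{J'}\Big]\le Q_{J'}(v). \tag{8}$$

For $J'=J$, (6) bounds the product by $(2bk)^k$, which is one of the nonnegative terms of $Q_J(v)$.

For $J'\ne J$, we apply the induction hypothesis to $(g_i)_{i\in J'}$. Condition 1 holds with the interval $[0,\rho_i]$. The mean $\mu_i-\int a_i\,dP_i$ is $J$-blind, hence $J'$-blind, which gives condition 2. Condition 3 holds with the same $b$, because $a_i$ is unaffected by changes to $x$ inside $N[j]$ for $j\in J$. This proves (8).

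*Step 3: integrate the other factors.* Since $J$ is a mini-sample, no $i\in J\setminus J'$ lies in $N[J']$. Hence $\prod_{i\in J\setminus J'}a_i(Z,Z_i)$ is $\mathcal F_{J'}$-measurable. It is also nonnegative. Conditioning first on $\mathcal F_{J'}$ and using (8), we get
$$\mathbb E\Big[\prod_{i\in J\setminus J'}a_i\prod_{i\in J'}g_i\,\Big|\,\mathcal F_J\Big]\le Q_{J'}(v)\ \mathbb E\Big[\prod_{i\in J\setminus J'}a_i\,\Big|\,\mathcal F_J\Big].$$

For distinct $i,j\in J$, the variable $a_j(Z,Z_j)$ is $\mathcal F_{\{i\}}$-measurable. We may therefore condition on $\mathcal F_{\{i\}}\supseteq\mathcal F_J$ and use (4) to replace $a_i$ by $u_i$, one index at a time. So the last expectation is at most $\prod_{i\in J\setminus J'}u_i$.

Summing over $J'$ in (7) and applying (5) gives the bound $Q_J(u+v)=Q_J(\mu(Z)+\varphi r)$. ∎

### Proof of Corollary 5

Let $m=|J|$, and put
$$f_i(x,z)=\frac{e^{-t\ell(x,z)}}{\int e^{-t\ell(x,z')}\,P_i(dz')} .$$
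Then $\mu_i=1$. The values of $f_i$ lie in $[e^{-tM},e^{tM}]$, an interval of length $r\le3tM$ because $tM\le1/2$.

Changing $x$ inside one set $N[j]$ changes $\ell$ by at most $D\beta$, and so changes $\ln f_i$ by at most $2tD\beta$. Since $f_i\le\sqrt e$, condition 3 holds with $b=2\sqrt e\,tD\beta$. By hypothesis,
$$2ebm=4e^{3/2}\,tD\beta m\le\tfrac12 .$$
Lemma 4 and the inequality $\binom mk k^k\le(em)^k$ give
$$\mathbb E\prod_{i\in J}f_i(Z,Z_i)\le(1+\varphi r)^m\sum_{k=0}^m\binom mk(2bk)^k\le e^{3tM\varphi m}\sum_{k\ge0}2^{-k}=2e^{3tM\varphi m}. \tag{9}$$

Next, centre the loss under $P_i$ in both the numerator and the denominator of $f_i$. The numerator at $(Z,Z_i)$ becomes $e^{th_i}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the denominator becomes at most $1+t^2\sigma_i^2$. Thus
$$f_i(Z,Z_i)\ge\exp(th_i-t^2\sigma_i^2).$$
Substituting this into (9) proves the corollary. ∎

### Proof of Theorem 6

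Put $Y_i=h_i-\tau\sigma_i^2-3M\varphi$. For a mini-sample $J$, define $t_J$ by
$$1/t_J=1/\tau+36D\beta|J| .$$
Then $t_J\le\tau$, and $t_J$ satisfies the hypotheses of Corollary 5. Therefore
$$\mathbb E\exp\Big(t_J\sum_{i\in J}Y_i\Big)\le2. \tag{10}$$

Let $I$ be the decomposition, and put
$$B=\mathbb E[1/t_I]=\frac1\tau+\frac{36D\beta n}{\alpha},\qquad \omega_J=\frac{\mathbb P(I=J)}{B\,t_J}.$$
The weights $\omega_J$ sum to one. Since each vertex lies in $I$ with probability $1/\alpha$,
$$\sum_J\omega_J\,t_J\sum_{i\in J}Y_i=\frac1{\alpha B}\sum_{i=1}^nY_i .$$
Convexity and (10) give $\mathbb E\exp\big(\sum_iY_i/(\alpha B)\big)\le2$. By Markov's inequality, $\sum_iY_i\le\alpha BL$ with probability at least $1-\delta$. Dividing by $n$ gives (2).

If $\alpha L/n>1/4$, then (3) follows from $R-R_e\le M$. Otherwise take $\tau=M^{-1}\sqrt{\alpha L/n}$ in (2) and use $\sigma^2\le M^2/4$.

To exchange $R$ and $R_e$, replace $\ell$ by $M-\ell$. ∎

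### Proof of Corollary 7

We begin with the usual stability estimate [1, 11]. Let $x$ and $x'$ differ in one entry, and let $d=\|\hat w(x)-\hat w(x')\|$. Adding the strong convexity inequalities of the two empirical objectives at their minimizers gives $\lambda d^2\le2\kappa d/n$. Hence $d\le2\kappa/(\lambda n)$.

For every $w\in\mathcal W$,
$$\tfrac\lambda2\|w-w^*\|^2\le\bar F(w)-\bar F(w^*)\le\kappa\|w-w^*\|,$$
so $\|w-w^*\|\le2\kappa/\lambda$. It follows that
$$\ell(x,z)=F(\hat w(x),z)-F(w^*,z)+2\kappa^2/\lambda$$
takes values in $[0,M]$ with $M=4\kappa^2/\lambda$, and is $\beta$-stable with $\beta=2\kappa^2/(\lambda n)$.

Write $\mathcal E=\bar F(\hat w)-\bar F(w^*)$. Since $\hat w$ minimizes the empirical objective, $\mathcal E\le R-R_e$. Also,
$$\sigma^2\le\kappa^2\|\hat w-w^*\|^2\le2\kappa^2\mathcal E/\lambda .$$
Taking $\alpha=D$ and $\tau=1/(2M)$ in (2) gives
$$\mathcal E\le\frac{\mathcal E}4+\frac{\kappa^2}{\lambda}\Big(\frac{80DL}{n}+12\varphi\Big).$$
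Rearranging proves the claim. ∎

### Proof of Theorem 8

Let $m=n/D$. For each of the three terms $T$ in the sum, we give an example whose gap is at least $\min\{M,T\}/32$ with probability at least $e^{-5p}$. Choosing the largest term then proves the theorem.

In the first two examples, we draw $m$ independent values and repeat each across one clique. Such a sample is $(G,0)$-dependent.

*The term $M\sqrt{Dp/n}$.* Use uniform signs and the loss $\ell(x,z)=M(1-z)/2$. Let $q=\min\{\lfloor p\rfloor,m\}$, and divide the $m$ signs into $q$ groups, each of size at least $m/(2q)$.

A sum of $s$ signs has fourth moment at most $3s^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt{s/2}$ with probability at least $1/24$. This happens in every group with probability at least $24^{-q}\ge e^{-5p}$, and then
$$R-R_e\ge\frac M4\sqrt{q/m}\ge\frac16\min\big\{M,\ M\sqrt{Dp/n}\big\}. \tag{11}$$

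*The term $D\beta p$.* Let $r=\lceil p\rceil$. If $r>m/16$, then $q/m\ge1/64$, and (11) already gives a gap of $M/32$. So assume $r\le m/16$, which implies $m\ge16$.

Let $X$ be binomial with parameters $m$ and $1/2$, and put
$$\theta=\lceil3m/4\rceil,\qquad \pi=\mathbb P(X>\theta),\qquad d=\lfloor1/(2\pi)\rfloor .$$
Since $0<\pi\le1/2$, we have $1/4\le d\pi\le1/2$. Use uniform values in $\mathcal Z=\{0,1\}^d$, and define
$$u_k(x)=\min\Big\{M,\ \beta\Big(\sum_{i=1}^nx_{i,k}-D\theta\Big)_+\Big\},\qquad \ell(x,z)=M-\max_{k\le d}\,z_k\,u_k(x).$$
This algorithm is $\beta$-stable. On the sample, $\sum_iZ_{i,k}=DX_k$, where $X_1,\dots,X_d$ are independent copies of $X$.

Consider the event that one $X_k$ equals $\theta+r$ and all the others are at most $\theta$. On this event, $R=M-u_k/2$ and $R_e\le M-3u_k/4$. The gap is therefore at least $\min\{M,D\beta p\}/4$.

To estimate the probability of the event, put $\pi_j=\mathbb P(X=j)$. The ratio $\pi_{j+1}/\pi_j=(m-j)/(j+1)$ is at most $1/3$ for $j\ge\theta$. It is at least $1/7$ for $j<\theta+r$, because $\theta+r\le7m/8$. Hence $\pi\le\frac32\pi_{\theta+1}$ and $\pi_{\theta+r}\ge7^{1-r}\pi_{\theta+1}$. The event has probability
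$$d\,\pi_{\theta+r}(1-\pi)^{d-1}\ge\frac{\pi_{\theta+r}}{8\pi}\ge\frac{7^{1-r}}{12}\ge e^{-5p}.$$

*The term $M\varphi$.* If $\varphi<2/\sqrt n$, then (11) gives a gap of at least $M\varphi/12$.

Otherwise draw a hidden uniform sign $\eta$. Given $\eta$, let the $Z_i$ be independent Bernoulli variables with mean $1/2+\eta\varphi$. The conditional law of $Z_i$ given any other entries is a mixture of these two laws, so the sample is $(G,\varphi)$-dependent.

Take $\ell(x,z)=Mz$, so that $R=M/2$. Given $\eta=-1$, Chebyshev's inequality shows that $R-R_e\ge M\varphi/2$ with probability at least $3/4$. The unconditional probability is at least $3/8\ge e^{-5p}$. ∎

## 5 Conclusions

We used decomposition into mini-samples to analyse stable algorithms trained on one dependent structure. The resulting bound depends on the dependency graph only through its degree, contains no logarithm of the sample size, and is optimal up to an absolute constant. It tolerates approximate independence and gives fast rates for strongly convex objectives.

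The optimality holds in the worst case over graphs of a given degree. Determining the exact rate for each individual graph, especially one with very uneven degrees, remains open.
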